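# A short proof of a corrected convergence theorem for multi-step inertial proximal contraction algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of weak convergence for the multi-step inertial proximal contraction algorithm of Zhang, Dong and Chen, which seeks a zero of the sum of a maximal monotone operator and a monotone Lipschitz operator. We keep their solvability, stepsize and summability conditions. The $i$-th inertial parameter may vary in $[-b_i,a_i]$, where $a_i,b_i\ge0$, $\sum a_i<1$ and $\sum(a_i+b_i)\le1$. Their theorem also admits ranges with $\sum(a_i+b_i)>1$, but we show by a counterexample in $\ell^2$ that it is false on every such range. The proof therefore covers exactly those ranges on which their convergence assertion is true. Their further assertion of boundedness without summability is also false.

*2020 Mathematics Subject Classification.* 47H05, 47J25, 65K15.

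*Key words and phrases.* Monotone variational inclusion, proximal contraction algorithm, multi-step inertia, weak convergence.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $A:H\to2^H$ is maximal monotone, and $f:H\to H$ is monotone and Lipschitz continuous. The problem under study is

$$\text{find } x^*\in H \text{ with } 0\in A(x^*)+f(x^*). \tag{1.1}$$

Forward-backward steps alone need not converge when $f$ is not cocoercive. He's projection and contraction method [7] for variational inequalities adds a correction step, and Zhang and Wang [13] carried it over to (1.1). The correction is a relaxed projection onto a half-space containing all solutions, as in Solodov and Svaiter [11] and Bùi and Combettes [4].

The usual analysis of inertial methods is due to Alvarez and Attouch [1]. For one nonnegative inertial parameter, they show that the increases of the squared distance to a solution are summable. Dong, Cho, Zhong and Rassias [6] added one-step inertia to He's method, and Liang [9] adapted the argument of [1] to several steps. Combettes and Glaudin [5] treat general affine combinations of past iterates, taking the convergence of an associated scalar recursion as a hypothesis. A two-step method with a nonpositive second parameter is studied in [8].

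Zhang, Dong and Chen [12] apply the step of [13] at the point

$$\omega_k=x_k+\sum_{i\in S}\alpha_{i,k}(x_{k-i}-x_{k-i-1}),\qquad S=\{0,\dots,s-1\}. \tag{1.2}$$

Their main result, [12, Theorem 3.1], assumes that (1.1) is solvable, that the stepsize conditions (3.1) below hold, and that

$$\sum_{i\in S}\sup_k|\alpha_{i,k}|<1. \tag{1.3}$$

It asserts that the iterates are bounded, and that they converge weakly to a solution if in addition

$$\sum_{k}\max_{i\in S}|\alpha_{i,k}|\sum_{i\in S}\|x_{k-i}-x_{k-i-1}\|^2<\infty. \tag{1.4}$$

Our purpose is to give a simpler proof. **The statement must first be corrected, because both assertions are false as printed.** Write the ranges of the parameters as

$$-b_i\le\alpha_{i,k}\le a_i\quad(i\in S,\ k\ge0),\qquad a_i,b_i\ge0,\qquad a=\sum_{i\in S}a_i,\quad b=\sum_{i\in S}b_i. \tag{1.5}$$

We replace (1.3) by

$$a<1,\qquad a+b\le1. \tag{1.6}$$

The results are as follows.

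- Under solvability, the stepsize conditions and (1.4)–(1.6), the iterates converge weakly to a solution (Theorem 3.1). This includes every case of (1.3) in which no sequence $\{\alpha_{i,k}\}_k$ changes sign. The argument in [12] is valid only for nonnegative parameters.
- For all ranges with $a_i,b_i<1$ and $a<1<a+b$, the iterates can be unbounded in $\ell^2$ although the other hypotheses, including (1.4), hold (Theorem 5.1). So Theorem 3.1 omits no range (1.5) on which the convergence assertion of [12] is true.
- Without (1.4), boundedness can fail on the real line with one constant parameter in $(0,1)$ (Example 5.1).

The simplification comes from comparing the total rise and the total fall of $\|x_k-u\|^2$, for a solution $u$, over a finite window. One inequality then handles every number of steps and both signs, and no recursion has to be solved.

Section 2 lists the facts we use. Section 3 contains the algorithm and the whole convergence proof, and Section 4 specializes it to variational inequalities. Section 5 gives the counterexamples, on which the convergence proof does not depend.

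## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $[t]_+=\max\{t,0\}$.

**Definition 2.1.** An operator $T:H\to2^H$ is *monotone* if $\langle x^*-y^*,x-y\rangle\ge0$ whenever $x^*\in T(x)$ and $y^*\in T(y)$. It is *maximal monotone* if, moreover, it has no proper monotone extension.

A sum of monotone operators is clearly monotone. We also use three textbook facts (see [2]).

- For maximal monotone $A$ and $t>0$, the resolvent $J_t^A=(I+tA)^{-1}$ is a nonexpansive map defined on all of $H$.
- A map $H\to H$ with Lipschitz constant less than $1$ has a fixed point.
- A bounded sequence in $H$ has a weakly convergent subsequence. Hence it converges weakly if it has only one weak sequential cluster point.

## 3. Algorithm and convergence analysis

### 3.1. The multi-step inertial proximal contraction algorithm

The conditions, the algorithm and the stepsize requirements are those of [12].

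**Condition (i).** Problem (1.1) has a nonempty solution set $\Gamma$.

**Condition (ii).** $f$ is monotone.

**Condition (iii).** $f$ is $L$-Lipschitz for some $L>0$.

**Algorithm 3.1.** Fix $s\ge1$, $\gamma\in(0,2)$, parameters $\alpha_{i,k}\in(-1,1)$ and $x_0=x_{-1}=\dots=x_{-s}\in H$. For $k=0,1,\dots$ do the following.

**(S.1)** Form $\omega_k$ by (1.2) and put $y_k=J^A_{\lambda_k}(\omega_k-\lambda_kf(\omega_k))$. Stop if $y_k=\omega_k$.

**(S.2)** Put

$$d_k=\omega_k-y_k-\lambda_k\big(f(\omega_k)-f(y_k)\big),\qquad \phi_k=\langle\omega_k-y_k,d_k\rangle,$$

$$\beta_k=\phi_k/\|d_k\|^2,\qquad x_{k+1}=\omega_k-\gamma\beta_kd_k.$$

**Definition 3.1.** The *stepsize conditions* hold if there are $c_1,c_2\in(0,1)$ and $\underline\lambda>0$ such that, for all $k$,

$$\phi_k\ge c_1\|\omega_k-y_k\|^2,\qquad\beta_k\ge c_2,\qquad\lambda_k\ge\underline\lambda. \tag{3.1}$$

The first inequality forces $d_k\ne0$ in (S.2), so no convention for $d_k=0$ is needed. If the algorithm stops, then $\omega_k\in\Gamma$ by the definition of the resolvent. From now on we consider runs that do not stop.

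### 3.2. Convergence analysis

The inertial terms are handled by one lemma, which involves no operator.

**Lemma 3.1.** *Let $\{x_k\}_{k\ge-s}$ be any sequence in $H$, define $\omega_k$ by (1.2), and assume (1.4)–(1.6). Let $u\in H$ satisfy $\|x_{k+1}-u\|\le\|\omega_k-u\|$ for all $k\ge0$. Then $\omega_k-x_k\to0$ and $\{\|x_k-u\|\}$ converges.*

*Proof.* Put $v_k=x_k-x_{k-1}$, $\ell_k=\sum_{i\in S}\|v_{k-i}\|$ and $\rho_k=\max_{i\in S}|\alpha_{i,k}|\le1$. By (1.4) and Cauchy–Schwarz, $\sum_k\rho_k\ell_k^2<\infty$. Hence $\|\omega_k-x_k\|\le\rho_k\ell_k\to0$. Set

$$h_k=\|x_k-u\|^2,\qquad\theta_k=h_k-h_{k-1}=\langle v_k,\,x_k+x_{k-1}-2u\rangle.$$

The points $x_k,\dots,x_{k-s}$ lie within $\ell_k$ of $x_k$. So, for $i\in S$, the number $2\langle v_{k-i},x_k-u\rangle$ differs from $\theta_{k-i}$ by at most $2\ell_k\|v_{k-i}\|$. Expanding $h_{k+1}\le\|(x_k-u)+(\omega_k-x_k)\|^2$ therefore gives

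$$\theta_{k+1}\le\sum_{i\in S}\alpha_{i,k}\theta_{k-i}+3\rho_k\ell_k^2. \tag{3.2}$$

Fix $0\le m<n$ and consider the total rise and the total fall

$$U=\sum_{j=m+1}^n[\theta_j]_+,\qquad D=\sum_{j=m+1}^n[-\theta_j]_+.$$

Take positive parts in (3.2) and sum over $m\le k<n$. For $k\ge m+s$ we have $m<k-i<n$, and we use $[\alpha_{i,k}\theta_{k-i}]_+\le a_i[\theta_{k-i}]_++b_i[-\theta_{k-i}]_+$. This yields

$$U\le aU+bD+R_m,\qquad R_m:=\sum_{k=m}^{m+s-1}\sum_{i\in S}|\alpha_{i,k}\theta_{k-i}|+3\sum_{k\ge m}\rho_k\ell_k^2.$$

Since $b\le1-a$ and $U-D=h_n-h_m$, we obtain

$$h_n\le h_m+\frac{R_m}{1-a}\qquad(n>m). \tag{3.3}$$

Taking $m=0$ shows that $\{x_k\}$ is bounded, so $|\theta_j|\le K\|v_j\|$ for a constant $K$. Then $\sum_i|\alpha_{i,k}\theta_{k-i}|\le K\rho_k\ell_k\to0$, and hence $R_m\to0$. Now (3.3) gives $\limsup_nh_n\le\liminf_mh_m$. □

**Theorem 3.1.** *Assume Conditions (i)–(iii), the stepsize conditions (3.1), the summability condition (1.4) and the parameter bounds (1.5)–(1.6). Then the sequences $\{x_k\}$, $\{y_k\}$ and $\{\omega_k\}$ of Algorithm 3.1 are bounded and have a common weak limit in $\Gamma$.*

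*Proof.* The definition of $y_k$ says exactly that

$$d_k/\lambda_k\in(A+f)(y_k). \tag{3.4}$$

Let $u\in\Gamma$. Monotonicity of $A+f$ gives $\langle d_k,y_k-u\rangle\ge0$, that is, $\langle d_k,\omega_k-u\rangle\ge\phi_k=\beta_k\|d_k\|^2$. Therefore

$$\|x_{k+1}-u\|^2\le\|\omega_k-u\|^2-\gamma(2-\gamma)\beta_k\phi_k. \tag{3.5}$$

By Lemma 3.1, $\omega_k-x_k\to0$ and the two norms in (3.5) have the same finite limit. Thus $\beta_k\phi_k\to0$. By (3.1), $\beta_k\phi_k$ dominates both $c_1c_2\|\omega_k-y_k\|^2$ and $c_2^2\underline\lambda^2\|d_k/\lambda_k\|^2$. Hence $\omega_k-y_k\to0$ and $d_k/\lambda_k\to0$. In particular, the three sequences are bounded and have the same weak sequential cluster points.

Let $y_{k_j}\rightharpoonup z$ and fix $t\in(0,1/L)$. The contraction $p\mapsto J_t^A(z-tf(p))$ has a fixed point $p$, and then $(z-p)/t\in(A+f)(p)$. By (3.4) and monotonicity,

$$0\le\Big\langle\frac{d_{k_j}}{\lambda_{k_j}}-\frac{z-p}{t},\ y_{k_j}-p\Big\rangle\longrightarrow-\frac{\|z-p\|^2}{t}.$$

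So $p=z$, and therefore $0\in(A+f)(z)$.

Finally, let $z,z'$ be two weak sequential cluster points. Both lie in $\Gamma$, so $\|x_k-z\|^2-\|x_k-z'\|^2$ converges, and hence so does $\langle x_k,z-z'\rangle$. Its limit equals both $\langle z,z-z'\rangle$ and $\langle z',z-z'\rangle$, which gives $z=z'$. □

**Corollary 3.1.** *Assume Conditions (i)–(iii), (3.1) and (1.4). The conclusion of Theorem 3.1 holds in each of the following cases:*

(a) *(1.3) holds and, for each $i$, the sequence $\{\alpha_{i,k}\}_k$ is either nonnegative or nonpositive;*

(b) *the signs are arbitrary and $\sum_{i\in S}\sup_k|\alpha_{i,k}|\le1/2$.*

*Proof.* Take $a_i=\sup_k[\alpha_{i,k}]_+$ and $b_i=\sup_k[-\alpha_{i,k}]_+$. In case (a), $a+b$ is the sum in (1.3). In case (b), $a,b\le1/2$. □

**Remark 3.1 (What is simpler).** The route of [1], followed in [9, 12], derives a recursion for $[\theta_k]_+$, proves that this sequence is summable, and then builds an auxiliary decreasing sequence. For several steps, [12] also imports a summability lemma from [9], makes a second summation to control the residuals, and quotes the maximality of $A+f$. Here (3.3) compares $h_n$ with $h_m$ directly, and none of these steps is needed. The chain of estimates (3.32)–(3.42) in [12] is replaced by the single expansion (3.2).

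The framework of [5] does not supply Lemma 3.1. The corresponding scalar convergence property is assumption (d) of its Algorithm 1.2, and its Example 2.5 checks that property for one nonnegative parameter by the route of [1].

**Remark 3.2 (What is borrowed).** Taking positive parts of $\theta_k$ is the idea of [1]. Inequality (3.5) is the standard half-space estimate [4, 7, 11, 13]. Deducing that the residual vanishes from convergence of the distances follows [5, Theorem 3.1]. The contraction that produces $p$ is the classical device for Lipschitz perturbations of maximal monotone operators [3]. The last paragraph of the proof is Opial's argument [10].

**Remark 3.3 (The gaps in [12]).** The step after (3.42) in [12] uses $\alpha\theta\le|\alpha|[\theta]_+$, which fails when $\alpha$ and $\theta$ are both negative. Also, boundedness is derived there from (1.4), although it is stated without that condition.

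## 4. Applications to variational inequality problems

Let $C\subset H$ be nonempty, closed and convex. Its normal cone operator $N_C$ is maximal monotone, and every resolvent of $N_C$ is the projection $P_C$ (see [2]). For $A=N_C$, problem (1.1) reads

$$\text{find } x^*\in C\text{ with }\langle f(x^*),x-x^*\rangle\ge0\text{ for all }x\in C. \tag{4.1}$$

Theorem 3.1 thus gives a corrected form of [12, Corollary 4.2].

**Corollary 4.1.** *Suppose that (4.1) is solvable and that Conditions (ii) and (iii) hold. Run Algorithm 3.1 with $y_k=P_C(\omega_k-\lambda_kf(\omega_k))$, and assume (3.1) and (1.4)–(1.6). Then $\{x_k\}$, $\{y_k\}$ and $\{\omega_k\}$ have a common weak limit, which solves (4.1).*

## 5. Counterexamples

In this section $f=0$. Then $d_k=\omega_k-y_k$, $\phi_k=\|d_k\|^2$ and $\beta_k=1$, so (3.1) holds whenever $\inf_k\lambda_k>0$.

**Example 5.1 (Unboundedness without summability).** Take $H=\mathbb R$, $A=N_{\{0\}}$, $s=1$, $\alpha_{0,k}=3/4$, $\gamma=5/3$, $\lambda_k=1$ and $x_0=x_{-1}=1$. Then $y_k=0$ and $x_{k+1}=-\frac23\omega_k=-\frac76x_k+\frac12x_{k-1}$, so

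$$x_k=\frac6{11}\Big(-\frac32\Big)^k+\frac5{11}\Big(\frac13\Big)^k.$$

No $x_k$ vanishes, so the algorithm never stops. Conditions (i)–(iii), (3.1) and (1.3) hold, yet $|x_k|\to\infty$.

We next show that the bound $a+b\le1$ cannot be relaxed, even under (1.4).

**Theorem 5.1.** *Let $s\ge1$, and let $a_i,b_i\in[0,1)$, $i\in S$, satisfy $a<1<a+b$. There exist a bounded, injective, monotone linear operator $A$ on $\ell^2$, a point $x_0$, parameters $\alpha_{i,k}\in\{-b_i,0,a_i\}$, and stepsizes in a compact subinterval of $(0,\infty)$ such that Algorithm 3.1 with $f=0$ and $\gamma=1$ never stops and*

$$\sum_k\|x_{k+1}-x_k\|^2<\infty,\qquad\sup_k\|x_k\|=\infty.$$

The idea is that a negative parameter reverses a proximal step, and positive parameters then prolong the reversed motion. We use this in a gliding hump construction, enlarging one coordinate after another by very small increments.

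*Proof.* We take $A=\operatorname{diag}(\mu_1,\mu_2,\dots)$ with $0<\mu_j<1$. Since $x_{k+1}=J^A_{\lambda_k}\omega_k$, a coordinate with eigenvalue $\mu$ obeys

$$q_{k+1}=\frac{q_k+\sum_{i\in S}\alpha_{i,k}(q_{k-i}-q_{k-i-1})}{1+\lambda_k\mu},\qquad q_0=q_{-1}=\dots=q_{-s}. \tag{5.1}$$

Thus $q_k=g_k(\mu)q_0$, where $g_k$ is determined by the first $k$ steps, is continuous on $[0,1]$, and satisfies $g_k(0)=1$.

The *cost* of a run of steps is the sum of $(q_{k+1}-q_k)^2$ over the run. A step is *plain* if all its inertial parameters are zero. Plain steps of stepsize $1$, started at the value $q$, drive the coordinate to zero. Any number of them costs at most

$$\mu^2q^2\sum_{n\ge1}(1+\mu)^{-2n}\le\mu q^2. \tag{5.2}$$

*Step 1: an expanding run.* Put $a_i=b_i=0$ for $i\ge s$, and define

$$r_l=b_l+\sum_{i=0}^{l-1}a_ir_{l-1-i}\ge0\qquad(l\ge0).$$

If $r=\sum_lr_l$ is finite, then $r=b+ar$, so $r=b/(1-a)>1$. Whether or not $r$ is finite, we can therefore fix $M$ with $\kappa:=r_0+\dots+r_M>1$.

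Make one plain step of stepsize $1$, followed by steps numbered $l=0,\dots,M$ of stepsize $\varepsilon$. In step $l$, let the $i$-th inertial parameter be $a_i$ if $i<l$, $-b_i$ if $i=l$, and $0$ if $i>l$. No increment made before this run is used. The run therefore multiplies its starting value $q$ by a factor $B_\varepsilon(\mu)$, which is smooth in $(\varepsilon,\mu)\in[0,1]^2$ and satisfies $B_\varepsilon(0)=1$.

For $\varepsilon=0$, the plain step has increment $-\mu q/(1+\mu)$. By induction, step $l$ has increment $r_l\mu q/(1+\mu)$. Hence

$$B_0(\mu)=1+(\kappa-1)\frac{\mu}{1+\mu}.$$

We have $B_0'>0>B_0''$ on $[0,1]$. Fix $\varepsilon>0$ so small that $B=B_\varepsilon$ satisfies the same inequalities. Then

$$\sigma(\mu)=\frac{B(\mu)-1}{\mu},\qquad\sigma(0)=B'(0),$$

is continuous, positive and strictly decreasing on $[0,1]$.

*Step 2: expanding only for small eigenvalues.* For $\nu\in(0,1)$, a *$\nu$-block* is the run of Step 1 followed by a plain step of stepsize $\sigma(\nu)$. It multiplies its starting value by

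$$G_\nu(\mu)=\frac{1+\sigma(\mu)\mu}{1+\sigma(\nu)\mu}.$$

This factor exceeds $1$ for $0<\mu<\nu$ and lies in $(0,1)$ for $\nu<\mu\le1$. Moreover, $G_\nu(0)=1$ and $G_\nu'(0)=\sigma(0)-\sigma(\nu)>0$.

Each increment in a block started at $q$ equals $q$ times a smooth function of $\mu$ vanishing at $0$. So the block costs at most $K_\nu\mu^2q^2$, with $K_\nu$ independent of $\mu$ and $q$. Summing geometric series gives two bounds, valid for any number of consecutive $\nu$-blocks.

(a) If $\mu>\nu$ and the blocks *start* at the value $q$, they cost at most $K_\nu q^2/(1-G_\nu(\mu)^2)$, and they end at a value of modulus at most $|q|$.

(b) If $0<\mu<\nu$ and the blocks *end* at the value $q$, they cost at most $\eta_\nu(\mu)q^2$, where $\eta_\nu(\mu)=K_\nu\mu^2/(G_\nu(\mu)^2-1)$. Since $G_\nu'(0)>0$, we have $\eta_\nu(\mu)\to0$ as $\mu\to0$.

*Step 3: the construction.* The steps are arranged in finite runs $\mathcal P_1,\mathcal Q_1,\mathcal P_2,\mathcal Q_2,\dots$. The run $\mathcal P_j$ consists of plain steps of stepsize $1$. The run $\mathcal Q_j$ consists of $n_j\ge1$ copies of the $\nu_j$-block, where $\nu_j=\mu_{j-1}/2$ and $\mu_0=1$. Write $x_0=(\xi_1,\xi_2,\dots)$. For $j=1,2,\dots$ make the following choices in order.

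1. Choose $\mathcal P_j$ so long that coordinates $1,\dots,j-1$ have total cost at most $2^{-j}$ during $\mathcal Q_j$ and $\mathcal P_{j+1}$, whatever the lengths of those two runs. This is possible by (a) and (5.2), because their eigenvalues exceed $\nu_j$ and $\mathcal P_j$ makes their values arbitrarily small.

2. Let $k_j$ be the number of steps preceding $\mathcal Q_j$. Choose $\mu_j\in(0,\nu_j)$ so small that
$$g_{k_j}(\mu_j)\ne0\qquad\text{and}\qquad j^2\big(\eta_{\nu_j}(\mu_j)+\mu_j\big)\le2^{-j}.$$

3. Put
$$\xi_j=\frac{j}{g_{k_j}(\mu_j)\,G_{\nu_j}(\mu_j)^{n_j}}.$$
Choose $n_j$ so large that $|\xi_j|\le2^{-j}$ and coordinate $j$ costs at most $2^{-j}$ before $\mathcal Q_j$. This is possible because that cost is a fixed multiple of $\xi_j^2$, and $\xi_j\to0$ as $n_j\to\infty$.

Then $x_0\in\ell^2$. Coordinate $j$ equals $j$ at the end of $\mathcal Q_j$, so $\{x_k\}$ is unbounded.

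By (b), (5.2) and choice 2, coordinate $j$ costs at most $2^{-j}$ during $\mathcal Q_j$ and $\mathcal P_{j+1}$. Its earlier cost is bounded in choice 3, and its later cost is counted in choice 1 of the subsequent stages. Hence

$$\sum_k\|x_{k+1}-x_k\|^2\le3\sum_{j\ge1}2^{-j}=3.$$

All stepsizes belong to $\{\varepsilon,1\}\cup[\sigma(1),\sigma(0)]$. Finally, fix $k$. Since $\mu_j\to0$ and $\xi_j\ne0$, the coordinate $g_{k+1}(\mu_j)\xi_j$ of $x_{k+1}$ is nonzero for large $j$. Thus $\omega_k-y_k=\lambda_kAx_{k+1}\ne0$, and the algorithm never stops. □

**Remark 5.1.** Take $s=1$ and $a_0=b_0=3/5$ in Theorem 5.1. Then $\Gamma=\{0\}$ and every hypothesis of [12, Theorem 3.1] holds, including (1.4). The iterates are unbounded, so they do not converge weakly.

More generally, the ranges (1.5) admitted by (1.3) are those with $\sum_i\max\{a_i,b_i\}<1$, and all of them have $a<1$. By Theorems 3.1 and 5.1, the convergence assertion of [12] holds for all problems and all parameters in such a range if and only if $a+b\le1$.

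## 6. Conclusion

Under solvability and the stepsize and summability conditions, weak convergence of Algorithm 3.1 for $a<1$ and $a+b\le1$ follows from the half-space estimate (3.5) and the rise-and-fall inequality (3.3). On every other range admitted in [12], convergence can fail. Our counterexample to convergence under (1.4) is infinite-dimensional, and we do not determine the sharp range in finite dimensions.
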